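# Size of tanh networks for exact learning of structured targets: transcendence approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Counting weights shows that most targets on $N_P$ examples with $N_S$ outputs cannot be learned exactly with fewer than $N_PN_S$ weights. The count says nothing about special targets, such as class labels or the inputs themselves. We ask whether these are cheaper, for a network with one hidden layer of tanh units and linear outputs. Each example is drawn from an algebraic family, possibly a curve, whose inputs do not lie in a hyperplane. We assume that the targets have full rank and that $N_P$ exceeds a fixed polynomial in the input and output dimensions. We prove that, almost surely, a network without biases still needs $N_PN_S$ weights. The same holds with biases if the targets have full affine rank and there are no more outputs than inputs. The bound is attained for some targets, and it applies even when the whole learning set is described by $N_P$ real numbers.

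## 1 RELATED WORKS

Elisseeff and Paugam-Moisy [5] give the lower bound $N_PN_S/(N_I+N_S)$ on the number of hidden units for exact learning of $N_P$ examples from $\mathbb R^{N_I}$ to $\mathbb R^{N_S}$. Their argument compares dimensions. So do the necessary conditions of Madden and Thrampoulidis [11] and Madden [10], which rest on Sard's theorem. For fixed inputs, these arguments show that a smaller network reaches only a null set of targets. They do not decide whether a given target belongs to that set. The conclusion of [5] applies the bound to auto-association, where the target is the input matrix itself. Our question is whether such an application is legitimate.

Several works suggest that structure should help. Well separated classes can be memorized by threshold networks whose size depends on their geometry [4], and data on a manifold can be approximately auto-associated through a narrow layer, outside a set of small measure [9]. In the other direction, the closest tools are the dimension arguments of Sontag [12] and Amir et al. [1], applied to tanh networks by Grohs and Trödler [7]. They charge one condition to each generic example, which leads to $N_P$ weights. We prove that, under the hypotheses of Theorem 1, each example must be charged $N_S$ conditions, even if it has a single degree of freedom. To our knowledge this question has not been addressed.

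Our main tool is the transcendence theorem of Ax [2], with the bookkeeping of Zilber's predimension [14]. Separating tanh units by their complex poles is an idea from the study of identifiability [6, 7]. One sampling step follows an argument of Katz and Trevisan [8].

Section 2 fixes the notations and section 3 states and proves the theorem. The last two sections examine its hypotheses and its consequences.

## 2 THE NETWORK AND ITS TARGETS

### 2.1 ARCHITECTURE AND NOTATIONS

The network has $N_I$ inputs, $N_H$ hidden units and $N_S$ linear outputs. Example $p\in\{1..N_P\}$ has input $\boldsymbol x_p\in\mathbb R^{N_I}$ and target $\boldsymbol t_p\in\mathbb R^{N_S}$. Learning is exact if, for all $p$,

$$\boldsymbol v_0+\sum_{j=1}^{N_H}\boldsymbol v_j\tanh(z_{pj})=\boldsymbol t_p,\qquad\text{where } z_{pj}=\boldsymbol w_j^T\boldsymbol x_p+b_j. \tag{1}$$

### 2.2 NUMBER OF WEIGHTS AND RANK OF THE TARGETS

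We consider two models.

- **Without biases**, as in [5], all $b_j$ and $\boldsymbol v_0$ are zero. The number of weights is $N_W=N_H(N_I+N_S)$. The targets have *full rank* if they span $\mathbb R^{N_S}$.
- **With biases**, $N_W=N_H(N_I+N_S+1)+N_S$. The targets have *full rank* if their affine hull is $\mathbb R^{N_S}$. In this model, tanh and logistic units compute the same functions.

If the rank is not full, some outputs are linear (respectively affine) functions of the others and can be removed.

## 3 FUNDAMENTAL RESULT

### 3.1 PROPERTIES OF EXPONENTIALS

Let $U$ be an open box, with coordinates $u_q$ and partial derivatives $\partial_q$. Let $K$ be the field of fractions of the real analytic functions on $U$. We write $\operatorname{td}$ for transcendence degree and $\langle\cdot\rangle$ for the span over $\mathbb Q$.

**Ax's theorem** [2, Theorem 3]. *If the analytic functions $\zeta_1,\dots,\zeta_r$ are linearly independent over $\mathbb Q$ modulo constants, then*

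$$\operatorname{td}\big(\mathbb R(\zeta_1,\dots,\zeta_r,e^{\zeta_1},\dots,e^{\zeta_r})/\mathbb R\big)\ \ge\ r+\operatorname{rank}(\partial_q\zeta_l).$$

Let $\mathbb R\subset E\subset K$ be a field, and let $B\subset A$ be finite-dimensional $\mathbb Q$-spaces of analytic functions. Their *defect* is

$$\delta_E(A/B)=\dim(A/B)-\operatorname{td}\big(E(e^A)/E(e^B)\big).$$

It is non-negative, and it is additive along a chain of subspaces. Adjoining $m$ elements to $E$ increases it by at most $m$.

A *Nash function* on a box is a real analytic function which is algebraic over the polynomials. Nash functions are closed under composition [3].

**Lemma 1** *Let $\varphi_1,\dots,\varphi_m$ ($m\ge1$) be non-constant Nash functions on an interval, distinct up to sign, and let the $a_j$ be non-zero reals. Then $\sum_j a_j\tanh\varphi_j$ is not algebraic.*

*Proof.* Choose Nash functions $\zeta_1,\dots,\zeta_r$, independent over $\mathbb Q$ modulo constants, such that $\varphi_j=\ell_j(\zeta)$ for affine forms $\ell_j$ with integer linear parts. By Ax's theorem, the $e^{\zeta_l}$ are algebraically independent over $\mathbb R(u)$. The sum is a real rational function of the $e^{\zeta_l}$. If the sum is algebraic, this rational function is constant, so $\sum_j a_j\tanh\ell_j$ is constant on $\mathbb R^r$. This contradicts Sussmann's lemma [13]: for non-constant affine forms which are distinct up to sign, the functions $\tanh\ell_j$ and $1$ are linearly independent. ∎

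### 3.2 DEFINITION AND THEOREM

**Definition 1** *An algebraic source is a map $u\mapsto(\boldsymbol x(u),\boldsymbol t(u))$, defined on an open box of any dimension, whose components are Nash functions and whose inputs $\boldsymbol x(u)$ do not all lie in one affine hyperplane.*

A free input with a constant target is an algebraic source. So is the curve $\boldsymbol x=\boldsymbol t=(u,u^2,\dots,u^{N_I})^T$. Each example $p$ is given its own source and its own parameter $u_p$.

**Theorem 1** *There is an absolute constant $C$ with the following property. Consider tanh networks without biases, or with biases and $N_S\le N_I$.*

**Lower bound.** *Let $N_P\ge(N_I+N_S)^C$ and fix an algebraic source for each example. For almost every $(u_1,\dots,u_{N_P})$ such that the targets have full rank, exact learning requires $N_W\ge N_PN_S$, that is*

$$N_H\ge\frac{N_PN_S}{N_I+N_S}\ \text{ without biases},\qquad N_H\ge\frac{(N_P-1)N_S}{N_I+N_S+1}\ \text{ with biases}.$$

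**Sharpness.** *If $N_H$ is a positive multiple of $N_S$ and $N_W=N_PN_S$, there are fixed targets of full rank which are learned exactly for all $(\boldsymbol x_1,\dots,\boldsymbol x_{N_P})$ in a non-empty open set.*

Sharpness is the easy part. Take zero biases and non-zero vectors $\boldsymbol w_j$, distinct up to sign. The functions

$$1,\qquad \tanh(\boldsymbol w_j^T\boldsymbol x),\qquad \tanh'(\boldsymbol w_j^T\boldsymbol x),\qquad x_i\tanh'(\boldsymbol w_j^T\boldsymbol x)$$

are linearly independent [7, Theorem 1.3]. Split the hidden units into $N_S$ equal groups, and let $\boldsymbol v_j$ be the $k^{th}$ basis vector on the $k^{th}$ group. The Jacobian matrix of the outputs with respect to the weights is then block-diagonal. Each block evaluates $N_P$ of the above functions at the $N_P$ inputs, so all blocks are invertible for generic inputs. Move the weights slightly so that the outputs have full rank, and take these outputs as targets. By the implicit function theorem, they remain learnable for all nearby inputs.

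### 3.3 PROOF OF THE LOWER BOUND

We write $n,d,s,h$ for $N_P,N_I,N_S,N_H$, and we put $D=d+s+1$. The notation $O(\cdot)$ hides factors bounded by a fixed polynomial in $D$. Inequalities which need $n$ to be large hold as soon as $n$ exceeds such a polynomial, and this determines $C$.

Suppose that the bound fails for some $h$ with $N_W<ns$. In particular $h<n$. We shall assign a cost to each example, with total cost at most $N_W$. We first show that few examples cost less than $s$, and then that none does.

#### 3.3.1 The weights as functions of the data

The pairs (parameters, weights) which satisfy (1) with targets of full rank form an analytic subset of an open set. It is a countable union of analytic submanifolds, and its projection on the parameters is not null. By Sard's theorem, the projection is a submersion at some point of one of these submanifolds. Hence the weights can be chosen as analytic functions of the parameters on a product of small boxes, where the targets have full rank.

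By analyticity, each small box contains $d+1$ parameter values with affinely independent inputs. Join them by a path and approximate it by a polynomial path in the box. After restriction to these paths, we are in the following situation.

- The point $(u_1,\dots,u_n)$ ranges over a box $U\subset\mathbb R^n$, on which the weights are analytic and (1) holds.
- The vectors $\boldsymbol x_p,\boldsymbol t_p$ are Nash functions of $u_p$ alone.
- The functions $1,x_{p1},\dots,x_{pd}$ are linearly independent over $\mathbb R$.

Remove the units with $\boldsymbol w_j\equiv0$, adding their contribution to $\boldsymbol v_0$. Merge the units with $(\boldsymbol w_i,b_i)\equiv\pm(\boldsymbol w_j,b_j)$. We still have $N_W<ns$. Since the targets have full rank, $\boldsymbol v_1,\dots,\boldsymbol v_h$ span $K^s$.

Let $F_p$ be the field generated over $\mathbb R$ by $u_q,\boldsymbol x_q,\boldsymbol t_q$ for $q\le p$, and let $F=F_n$. Then $\operatorname{td}(F/\mathbb R)=n$.

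#### 3.3.2 Case of a single combination of outputs

For non-zero $\boldsymbol\lambda\in K^s$, let $J(\boldsymbol\lambda)=\{j\ge1:\boldsymbol\lambda^T\boldsymbol v_j\ne0\}$. This set is not empty.

**Lemma 2** *For each $J=J(\boldsymbol\lambda)$, there are at least $n/(2D)$ indices $q$ such that the vectors $(\partial_q\boldsymbol w_j)_{j\in J}$ are linearly independent over $K$. In particular $|J|\ge n/(2dD)$.*

*Proof.* Clear the denominators of $\boldsymbol\lambda$ and consider the map

$$\Psi=\big(\boldsymbol\lambda,\ \boldsymbol\lambda^T\boldsymbol v_0,\ (\boldsymbol\lambda^T\boldsymbol v_j,\boldsymbol w_j,b_j)_{j\in J}\big).$$

Choose a sub-box where $\Psi$ has constant rank and where, at every point, the $\boldsymbol\lambda^T\boldsymbol v_j$ and $\boldsymbol w_j$ ($j\in J$) are non-zero and the $(\boldsymbol w_j,b_j)$ are distinct up to sign. If the rank is less than $n$, then $\Psi$ is constant along a curve on which some $u_p$ covers an interval. Equation (1), multiplied by $\boldsymbol\lambda^T$, then contradicts Lemma 1. So the rank is $n$.

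Apart from the $\boldsymbol w_j$, the map $\Psi$ has at most $h+s+1$ non-zero components without biases, and at most $2h+s+1$ with biases. From $N_W<ns$ we get $n-h>n/D$ in the first case, and $n-2h>n(d+1-s)/D\ge n/D$ in the second. The $\boldsymbol w_j$ therefore have rank at least $n/D-s-1\ge n/(2D)$. ∎

We now choose the order of the examples. The complement of $J(\boldsymbol\lambda)$ is determined by the span of at most $s-1$ of the $\boldsymbol v_j$, so there are at most $n^s$ such sets. Put each example in a set $Q$ independently with probability $n^{-1/8}$. With probability at least $1/2$ we have $|Q|\le2n^{7/8}$. For a given $J$, by Chernoff's bound, $Q$ contains at least $n^{7/8}/(4D)$ of the indices of Lemma 2, except with probability at most $\exp(-n^{7/8}/(16D))$. Hence some $Q$ has both properties for all $J$.

Number the examples so that $Q$ comes last, and put $n'=n-|Q|$. For any set $J$ of units, let $\tau(J)$ be the transcendence degree over $F_{n'}$ of the entries of the $\boldsymbol w_j$, $j\in J$. The derivations $\partial_q$, $q\in Q$, vanish on $F_{n'}$. Therefore

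$$\tau(J(\boldsymbol\lambda))\ge n^{7/8}/(4D)\qquad\text{for all }\boldsymbol\lambda\ne0. \tag{2}$$

#### 3.3.3 The cost of an example

Define

$$Z_p=\langle z_{p1},\dots,z_{ph}\rangle,\qquad Y_p=Z_p\cap(\mathbb R+Z_1+\dots+Z_{p-1}),$$

$$M_p=\Big\{\boldsymbol m\in\mathbb Q^h:\sum_jm_jz_{pj}\in Y_p\Big\}.$$

Let $E_0$ be the field generated over $F$ by all the weights, and let $E_p=E_{p-1}(e^{Z_p})$. Note that $e^{Y_p}\subset E_{p-1}$. The *cost* of example $p$ is

$$c_p=\delta_{E_{p-1}}(Z_p/Y_p)=\dim(Z_p/Y_p)-\operatorname{td}(E_p/E_{p-1}).$$

We call the example *cheap* if $c_p<s$.

**Lemma 3** $\ \sum_pc_p\le\operatorname{td}(E_0/F)\le N_W$.

*Proof.* The number $r=\sum_p\dim(Z_p/Y_p)$ is the dimension of the span of all the $z_{pj}$ modulo constants, and

$$\operatorname{td}(E_n/\mathbb R)=n+\operatorname{td}(E_0/F)+r-\sum_pc_p.$$

Choose $r$ of the $z_{pj}$ and $r'$ of the $u_q$ which form a basis, modulo constants, of the span of all the $z_{pj}$ and $u_q$. Their Jacobian matrix has rank $n$. These functions and their exponentials lie in an extension of $E_n$ by $r'$ elements. Ax's theorem gives $\operatorname{td}(E_n/\mathbb R)+r'\ge r+r'+n$, and the result follows. ∎

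**Lemma 4** *If $p$ is cheap, there is a non-zero $\boldsymbol\lambda\in K^s$ such that, with $a_j=\boldsymbol\lambda^T\boldsymbol v_j$ and $E=E_{p-1}(\boldsymbol\lambda)$, we have $\delta_E(Z_p/Y_p)\le2s$ and*

$$\sum_ja_j\tanh'(z_{pj})\,\xi(z_{pj})=0 \tag{3}$$

*for every linear form $\xi:Z_p\to\mathbb Q$ vanishing on $Y_p$.*

*Proof.* The derivations of $E_p$ over $E_{p-1}$ form an $E_p$-space of dimension $\operatorname{td}(E_p/E_{p-1})$. Such a derivation $\partial$ is determined by the $\mathbb Q$-linear map $\chi(z)=\partial(e^z)/e^z$, which vanishes on $Y_p$. These maps thus form a subspace of codimension $c_p$ in $\operatorname{Hom}_{\mathbb Q}(Z_p/Y_p,E_p)$.

We have $\partial\tanh z=\tanh'(z)\chi(z)$. Applying $\partial$ to (1) shows that this subspace lies in the kernel of the $E_p$-linear map

$$\chi\mapsto\sum_j\boldsymbol v_j\tanh'(z_{pj})\,\chi(z_{pj})\in E_p^s.$$

The rank of this map is at most $c_p<s$. Take $\boldsymbol\lambda\neq0$ orthogonal to its image. Adjoining $\boldsymbol\lambda$ increases the defect by at most $s$. ∎

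#### 3.3.4 Cancellation of poles

In (3), every pole of one unit must be cancelled by another unit. The next lemma shows that this forces many rational relations between the units.

**Lemma 5** *Let $\delta_E(Z/Y)\le c$. Let $z_1,\dots,z_m\in Z$, with $m\le n$, be distinct up to sign, and let $a_1,\dots,a_m\in E$ be non-zero. Suppose that*

$$\sum_ja_j\tanh'(z_j)\,\xi(z_j)=0 \tag{4}$$

*for every linear form $\xi:Z\to\mathbb Q$ vanishing on $Y$. Put $k=\lceil\sqrt n\rceil$. Then the $z_j$ span at most $\sqrt{3nk}+c(c+1)k$ dimensions modulo $Y$.*

*Proof.* It is enough to prove the following claim.

*Let $Y\subset B\subset Z$, and suppose that the $z_j$ span $r\ge\sqrt{3nk}$ dimensions modulo $B$. Then there is a space $A$ with $B\subset A\subset Z$, $\dim(A/B)\le(c+1)k$ and $\delta_E(A/B)\ge1$.*

Indeed, start from $B=Y$ and replace $B$ by $A$ as long as the claim applies. By additivity of the defect, this happens at most $c$ times.

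*Choice of $k$ units.* Call a non-zero $z_j$ *leading* if every other $z_i$ on the line $\mathbb Qz_j$ equals $qz_j$ with $|q|<1$. Each such line has a leading element. Choose $r$ leading elements which are independent modulo $B$. Whenever some $z_i$ is a rational combination of them with at least two non-zero coefficients, join two of the elements involved by an edge. By Turán's theorem, this graph has an independent set of size at least $r^2/(r+2n)\ge k$. Let $S$ index $k$ of its elements, and put $Z_S=\langle z_j:j\in S\rangle$. Then every $z_i$ in $Z_S$ is a multiple of a single $z_j$, $j\in S$.

We shall prove the following extension step.

*If $B+Z_S\subset A\subset Z$ and $\delta_E(A/B)=0$, then $A$ can be enlarged within $Z$, by at most $c$ dimensions, so as to contain $k$ more of the $z_i$.*

Starting from $A=B+Z_S$, this step cannot be performed $k$ times, since $k(k+1)>n$. A positive defect therefore appears earlier, which proves the claim.

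*A valuation with poles at $S$.* Complete $(z_j)_{j\in S}$ to a basis of $A$ modulo $B$. The exponentials of this basis are algebraically independent over $E(e^B)$. Add elements of $Z$ until the exponentials form a transcendence basis of $E(e^Z)$ over $E(e^B)$. Let $B'$ be spanned by $B$ and by all the chosen elements other than the $z_j$, $j\in S$. Then

$$A\subset B'+Z_S,\qquad\dim(Z/B')=k+\delta_E(Z/B)\le k+c.$$

Let $N$ be a common denominator of the ratios $q$ above. Put $y_j=e^{z_j/N}$, $\omega=e^{\pi\sqrt{-1}/(2N)}$ and $E'=E(e^{B'},\sqrt{-1})$. The $y_j-\omega$, $j\in S$, form a transcendence basis of $E'(e^Z)$ over $E'$. Choose distinct positive reals $\gamma_j$, $j\in S$. Take the monomial valuation $\nu$ which is trivial on $E'$ and satisfies $\nu(y_j-\omega)=\gamma_j$, and extend it to $E'(e^Z)$.

Put $o_i=\nu(1+e^{2z_i})$. For $j\in S$ we have $o_j=\gamma_j$, since $\omega$ is a simple root of $1+y^{2N}$. If $z_i=qz_j$ with $j\in S$ and $|q|<1$, then $o_i=0$, since $\omega^{2Nq}\ne-1$. Moreover $\tanh'z=4(\phi-\phi^2)$ with $\phi=1/(1+e^{2z})$. So $\nu(\tanh'z_i)$ equals $-2o_i$ if $o_i>0$, and is non-negative otherwise.

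For $\gamma\ge0$, let

$$P_\gamma=\{z\in Z:\ \nu(e^{lz}-1)>\gamma\text{ for some integer }l\ge1\}.$$

This is a $\mathbb Q$-subspace, because $\{y:\nu(y-1)>\gamma\}$ is a multiplicative group. If $o_i>0$, then $\nu(e^{4lz_i}-1)=o_i$ for every $l\ge1$, so $z_i\in P_\gamma$ exactly when $\gamma<o_i$. In particular $Z_S\subset P_0$.

If $z\in B'$ is non-zero, then $e^{lz}-1$ is a non-zero element of $E'$, since $z$ is real-valued. Hence $P_0\cap B'=0$. It follows that

$$\dim P_0\le k+c,\qquad P_0\cap A=Z_S. \tag{5}$$

*Each pole needs a new unit.* Fix $j\in S$. Since $z_j\in P_0\setminus P_{\gamma_j}$ and $P_0\cap Y=0$, there is a form $\xi$ which vanishes on $P_{\gamma_j}+Y$ but not at $z_j$. In (4), the terms with $o_i>\gamma_j$ disappear. The term $j$ has valuation $-2\gamma_j$, and the terms with $o_i<\gamma_j$ have larger valuation. So some $i\ne j$ has $o_i=\gamma_j$.

This $z_i$ lies in $P_0$. If it lay in $Z_S$, it would be a multiple of some $z_{j'}$ with $j'\in S$. Then $o_i>0$ would force $i=j'$, and $\gamma_{j'}=\gamma_j$ would force $i=j$. So $z_i\notin A$, by (5).

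The $k$ indices $i$ obtained in this way are distinct, because the $\gamma_j$ are. By (5), the space $A+P_0$ is the required extension. ∎

#### 3.3.5 Few examples are cheap

Lemma 5 gives relations modulo $Y_p$, and only for units whose $z_{pj}$ are distinct up to sign. The next two lemmas control these two restrictions.

Let $\kappa_p$ be the transcendence degree over $F_{p-1}$ of the entries of all the vectors $\sum_jm_j\boldsymbol w_j$ with $\boldsymbol m\in M_p$.

**Lemma 6** $\ \sum_p\kappa_p\le d(d+1)^2h$.

*Proof.* Let $G_p\subset K$ be the $F_p$-span of $1$, the $b_j$ and the entries of the $\boldsymbol w_j$. Put $\rho_p=\dim_{F_{p-1}}G_{p-1}-\dim_{F_p}G_p$. Then $\rho_p\ge0$ and $\sum_p\rho_p\le(d+1)h$. Consider the $F_{p-1}$-space

$$R=\Big\{(\beta_0,\dots,\beta_d)\in G_{p-1}^{\,d+1}:\ \beta_0+\sum_i\beta_ix_{pi}=0\Big\}.$$

Expand the $\beta_i$ in a basis of $G_{p-1}$. An element of $R$ becomes a linear relation over $F_p$ between the basis vectors, with coefficients in the $F_{p-1}$-span of $1,x_{p1},\dots,x_{pd}$. These $d+1$ functions are independent over $F_{p-1}$, whose elements do not depend on $u_p$. So the relation determines the element of $R$.

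All the relations over $F_p$ form a space of dimension $\rho_p$, so they are determined by $\rho_p$ suitably chosen coefficients. Hence $\dim R\le(d+1)\rho_p$.

Finally $Y_p\subset G_{p-1}$. For $\boldsymbol m\in M_p$, the vector $\sum_jm_j\boldsymbol w_j$ is therefore the part $(\beta_1,\dots,\beta_d)$ of an element of $R$. Thus $\kappa_p\le d(d+1)\rho_p$. ∎

Two distinct units $i,j$ are *twins at $p$* if $z_{pi}=\pm z_{pj}$. Let $T_p$ be the set of units which have a twin at $p$.

**Lemma 7** $\ \sum_{p\le n'}\tau(T_p)=O(n^{7/4})$.

*Proof.* Any $d+1$ of the vectors $(1,\boldsymbol x_p)$ are independent over $K$, since their parameters can be chosen in turn to make the inputs affinely independent. So two units are twins at no more than $2d$ examples.

Let $H$ be the set of units which belong to $T_p$ for at least $n^{3/4}$ values of $p\le n'$. The other units contribute at most $dhn^{3/4}$ to the sum, so it is enough to prove $\tau(H)=O(n^{3/4})$.

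For $j\in H$, there are at least $n^{3/4}/(2d)$ pairs $(p,i)$, with distinct $p\le n'$ and distinct $i$, such that $i$ is a twin of $j$ at $p$. Select each unit and each example $p\le n'$ independently with probability $n^{-1/4}$. Adjoin to $F_{n'}$ the vectors $\boldsymbol w_i$ of the selected units, and the vectors defining $\kappa_p$ for the selected examples. By Lemma 6, the expected transcendence degree of this extension is $O(n^{3/4})$.

The extension contains $\boldsymbol w_j$ as soon as both members of one of the pairs of $j$ are selected. This fails with probability at most $\exp(-n^{1/4}/(2d))\le2dn^{-1/4}$. Adjoining the missing $\boldsymbol w_j$, $j\in H$, thus adds $O(n^{3/4})$ in expectation. ∎

Now let $p\le n'$ be cheap, and take $\boldsymbol\lambda$ from Lemma 4. Group the twin terms of (3), using that $\tanh'$ is even and $\xi$ is linear, and discard the zero coefficients. The units of $J(\boldsymbol\lambda)\setminus T_p$ keep their non-zero coefficients. By Lemma 5, their $z_{pj}$ span $O(n^{3/4})$ dimensions modulo $Y_p$. Their vectors $\boldsymbol w_j$ are therefore rational combinations of $O(n^{3/4})$ of them and of the vectors defining $\kappa_p$. With (2), we obtain

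$$n^{7/8}/(4D)\le\tau(J(\boldsymbol\lambda))\le O(n^{3/4})+\kappa_p+\tau(T_p).$$

By Lemmas 6 and 7, the right-hand sides add up to $O(n^{7/4})$. Since $n-n'\le2n^{7/8}$, the total number of cheap examples is $O(n^{7/8})$.

#### 3.3.6 No example is cheap

Every other example costs at least $s$. Lemma 3 and $N_W<ns$ give

$$\Delta:=N_W-\operatorname{td}(E_0/F)=O(n^{7/8}).$$

So the weights are almost algebraically independent over the data. We deduce that

$$\dim M_p\le2\Delta\qquad\text{for every }p. \tag{6}$$

Let $\Lambda$ be the $F$-space of linear forms in $N_W$ variables, with coefficients in $F$, whose value at the weights lies in $F$. Then $\dim\Lambda\le\Delta$. Let $\partial_p$ act on the coefficients of these forms. All the forms $\partial_p\ell$, $\ell\in\Lambda$, lie in the $K$-span of a basis of $\Lambda$ and of its derivatives, which has dimension at most $2\Delta$.

For $\boldsymbol m\in M_p$, there are rationals $m_{qj}$ such that $\sum_jm_jz_{pj}+\sum_{q<p}\sum_jm_{qj}z_{qj}$ is constant. This defines a form $\ell\in\Lambda$, whose coefficient on $\boldsymbol w_j$ is $m_j\boldsymbol x_p+\sum_{q<p}m_{qj}\boldsymbol x_q$. The coefficient of $\partial_p\ell$ on $\boldsymbol w_j$ is $m_j\,\partial_p\boldsymbol x_p$. Since $\partial_p\boldsymbol x_p\ne0$, independent vectors $\boldsymbol m$ give independent forms $\partial_p\ell$. This proves (6).

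By Lemma 3, some example $p$ is cheap. Take $\boldsymbol\lambda$, $a_j$ and $E$ from Lemma 4, and put

$$J=J(\boldsymbol\lambda),\qquad A=Y_p+\langle z_{pj}:j\in J\rangle.$$

In (3), the vector $(\xi(z_{pj}))_j$ ranges over the orthogonal complement of $M_p$. Hence $(a_j\tanh'z_{pj})_j$ lies in the $K$-span of $M_p$, and its entries are rational combinations of at most $2\Delta$ of them. For $j\in J$, the function $e^{z_{pj}}$ is algebraic over $E(a_j\tanh'z_{pj})$. Therefore $\operatorname{td}(E(e^A)/E)\le2\Delta$.

On the other hand, $\dim(A/Y_p)\ge|J|-2\Delta$ by (6). It follows that

$$|J|-4\Delta\le\delta_E(A/Y_p)\le\delta_E(Z_p/Y_p)\le2s.$$

So $|J|=O(n^{7/8})$, whereas Lemma 2 gives $|J|\ge n/(2dD)$. This is a contradiction for $n\ge(d+s)^C$, and Theorem 1 is proved. ∎

## 4 DISCUSSION

Unlike the count for generic targets, the theorem depends on the transfer function. Let $f(z)=z$ on $[-1,1]$ and $f(z)=\operatorname{sign}(z)(2-e^{1-|z|})$ elsewhere. This sigmoid is $C^1$, has finite limits, and satisfies $f'(az)/f'(z)\to0$ at infinity for $|a|>1$. It is therefore an $\mathcal H$-function in the sense of [5]. With input weights $\varepsilon I$ and output weights $I/\varepsilon$, for small $\varepsilon$, only $N_I$ such units auto-associate any finite set exactly. So the bound $N_H\ge N_P/2$ suggested in [5] for auto-association is false for that class of functions as a whole. Theorem 1 establishes it for tanh, under the stated hypotheses.

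With tanh units, the same weights reproduce a bounded set with error $O(\varepsilon^2)$. Our bound thus concerns exact learning only. Arbitrarily accurate auto-association takes $N_I$ units, while exact auto-association of almost every large sample takes a number of units proportional to $N_P$.

The sources cannot be merely analytic, since the targets could then be the outputs of a small tanh network.

Several questions remain open. We have not optimized $C$, and we do not know whether a condition on $N_P$ is necessary. With biases and $N_S>N_I$, we only obtain the bound given by keeping $N_I$ of the outputs. This restriction is used in Lemma 2 alone. The sharpness statement shows that no larger bound holds for all sources, but it does not say that every target can be learned at this size. Other transfer functions and deeper networks are not covered.

## 5 CONCLUSION

We have shown that the weight count for generic targets also holds for algebraic ones. Two consequences follow for tanh networks without biases, when $N_P\ge(N_I+N_S)^C$.

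The first concerns classification. There are only countably many target matrices with rational entries. Hence, for almost every choice of inputs, *all* rational targets of rank $N_S$ require $N_PN_S/(N_I+N_S)$ hidden units. This includes every one-hot labelling in which each of the $N_S$ classes occurs, even when the classes are linearly separable.

The second concerns compression. Let the data be drawn from an algebraic curve which is not contained in a hyperplane, so that each example is described by one real number. Exact auto-association almost surely requires $N_P/2$ hidden units, hence $N_PN_I$ weights. The network must then hold at least as many numbers as the uncompressed data matrix.

## References

[1] T. Amir, S. J. Gortler, I. Avni, R. Ravina, and N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. In *Neural Information Processing Systems*, 2023.

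[2] J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268, 1971.

[3] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[4] S. Dirksen, P. Finke, and M. Genzel. Memorization with neural nets: going beyond the worst case. *J. of Machine Learning Research*, 25, 2024.

[5] A. Elisseeff and H. Paugam-Moisy. Size of multilayer networks for exact learning: analytic approach. In *Neural Information Processing Systems*, pages 162–168, 1996.

[6] C. Fefferman and S. Markel. Recovering a feed-forward net from its output. In *Neural Information Processing Systems*, pages 335–342, 1993.

[7] P. Grohs and M. Trödler. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026.

[8] J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. In *32nd ACM Symposium on Theory of Computing*, pages 80–86, 2000.

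[9] M. D. Kvalheim and E. D. Sontag. Why should autoencoders work? *Transactions on Machine Learning Research*, 2024.

[10] L. Madden. Interpolation with deep neural networks with non-polynomial activations: necessary and sufficient numbers of neurons. arXiv:2405.13738, 2024.

[11] L. Madden and C. Thrampoulidis. Memory capacity of two layer neural networks with smooth activations. arXiv:2308.02001, 2023.

[12] E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. of Nonlinear Science*, 12:553–583, 2002.

[13] H. J. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks*, 5(4):589–593, 1992.

[14] B. Zilber. Pseudo-exponentiation on algebraically closed fields of characteristic zero. *Annals of Pure and Applied Logic*, 132:67–95, 2005.
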